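# A Short Proof of the Adjacency Criterion for the Clique Partitioning Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Régnier and, independently, Wakabayashi determined which vertices of the clique partitioning polytope $\mathcal P_n$ of the complete graph $K_n$ are adjacent, and showed that $\mathcal P_n$ has diameter three for $n\ge4$. We give short, self-contained proofs of both results. For adjacency, we work on the smallest face containing two given vertices, where every implication between the coordinates in which they differ can be reversed. For the diameter, we show that any two nonempty clique partitionings have a common neighbour with two blocks.

## 1. Introduction

The vertices of the *clique partitioning polytope* $\mathcal P_n$ correspond to the partitions of an $n$-element set. Its facets were studied by Grötschel and Wakabayashi [**3**, 1990]. Its edges and its diameter were determined by Wakabayashi [**8**, 1989], who records in a note added in proof that Régnier [**7**, 1983] had obtained the same results in the 1970s by another technique.

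The difficult part of the adjacency criterion is sufficiency. In [**8**], a point between the two vertices is written as a convex combination of other vertices. Pairs of "binding cliques" are then introduced, and two claims about them are proved by comparing sums of coefficients over several index sets. The diameter is found by a case analysis with several kinds of intermediate vertices.

The proof below needs neither binding cliques nor coefficients. It rests on one rule, (4) in Section 3, which is applied twice: to find a node where the symmetric difference must change all at once, and to pass this property to neighbouring nodes. The two obstructions to adjacency come from a single identity, and one construction gives the upper bound on the diameter.

We have not been able to consult Régnier's argument, so our comparison is with [**8**], the only other proof known to us. Section 5 lists the ideas taken from earlier work.

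## 2. Definitions and Notation

Let $K_n=[V_n,E_n]$ be the complete graph on $n\ge2$ nodes. For $S\subseteq E_n$, we write $\chi^S$ for the incidence vector of $S$, and $[S]$ for the graph formed by the edges in $S$ and their end nodes. The symbol $\triangle$ denotes symmetric difference. For disjoint node sets $X$ and $Y$, the set of edges between them is $(X:Y)$.

A set $D\subseteq E_n$ is a *clique partitioning* if it consists of the edges lying inside the classes of some partition of $V_n$. These classes, singletons included, are the *blocks* of $D$. Equivalently, $D$ is *transitive*: no triangle has exactly two of its edges in $D$. The polytope
$$\mathcal P_n:=\operatorname{conv}\{\chi^D : D \text{ a clique partitioning of } K_n\}$$
has all these vectors $\chi^D$ as its vertices.

From polyhedral theory we use only the following facts (see Ziegler [**9**, 1995], Chapter 2). A face is the convex hull of the vertices it contains, an intersection of faces is a face, and a face of a face is a face. Two distinct vertices are *adjacent* if the smallest face containing both has no other vertex.

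## 3. Characterization of Adjacency of Vertices on $\mathcal P_n$

**Theorem 3.1** (Régnier, Wakabayashi). *Let $A$ and $B$ be distinct clique partitionings of $K_n$, $n\ge2$. Then $\chi^A$ and $\chi^B$ are adjacent on $\mathcal P_n$ if and only if*

> (3.2) *the graph $[A\triangle B]$ is connected and, if one of $A,B$ contains the other, no block of the larger contains more than two blocks of the smaller.*

This is the condition of [**8**], with its symmetry in $A$ and $B$ written out. When $A\subset B$, the components of $[A\triangle B]$ correspond to the blocks of $B$ that are not blocks of $A$. In that case, (3.2) says exactly that *$B$ arises from $A$ by merging two blocks*.

**Proof:** Put $H:=[A\triangle B]$.

**(a) Necessity.** Suppose that (3.2) fails. We partition $A\triangle B$ into $m\ge2$ nonempty sets $S_1,\dots,S_m$ such that each $D_i:=A\triangle S_i$ is a clique partitioning.

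If $H$ is disconnected, take the edge sets of its components. Any two edges of a triangle share a node, so a triangle meets at most one $S_i$. On each triangle, $D_i$ therefore coincides with $A$ or with $B$, and so $D_i$ is transitive.

Otherwise we may assume that $A\subset B$ and that some block of $B$ contains at least three blocks of $A$. Take the sets $(X:Y)$, where $\{X,Y\}$ runs over the pairs of blocks of $A$ lying in a common block of $B$. Each $D_i$ then arises from $A$ by merging two blocks.

In both cases
$$\chi^{D_1}+\dots+\chi^{D_m}=(m-1)\chi^A+\chi^B. \tag{1}$$
So a valid inequality that is tight at $\chi^A$ and $\chi^B$ is also tight at $\chi^{D_1}$. Since $D_1\ne A,B$, the two vertices are not adjacent.

**(b) Sufficiency.** Assume (3.2). Let $F$ be the smallest face containing $\chi^A$ and $\chi^B$. Throughout, $D$ ranges over the clique partitionings with $\chi^D\in F$, and we must show that $D\in\{A,B\}$. Since a face of $F$ is a face of $\mathcal P_n$, the minimality of $F$ gives:

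> (2) A linear inequality that is valid on $F$ and tight at both $\chi^A$ and $\chi^B$ holds with equality on all of $F$.

Applying this to the bounds $0\le x_e\le1$ yields
$$A\cap B\subseteq D\subseteq A\cup B. \tag{3}$$
If one of $A,B$ contains the other, they differ by merging two blocks, so no clique partitioning lies strictly between them, and we are done. Assume from now on that neither contains the other.

For each edge $e$ of $H$, define
$$y_e:=\begin{cases}x_e & \text{if } e\in B\setminus A,\\ 1-x_e & \text{if } e\in A\setminus B.\end{cases}$$
At $\chi^D$, the function $y_e$ equals $0$ if $D$ agrees with $A$ on $e$, and $1$ if $D$ agrees with $B$ on $e$. In particular, $y_e=y_f$ at both $\chi^A$ and $\chi^B$ for all edges $e,f$ of $H$. Hence, by (2),
$$y_e\le y_f \text{ on } F\quad\Longrightarrow\quad y_e=y_f \text{ on } F. \tag{4}$$
Call a node of $H$ *uniform* if the functions $y_e$, for the edges $e$ of $H$ at that node, all coincide on $F$.

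*Some node is uniform.* Since $H$ is connected, some node $t$ meets both $A\setminus B$ and $B\setminus A$. Take any $tv\in A\setminus B$ and any $tw\in B\setminus A$. By transitivity, $vw$ lies in neither $A$ nor $B$, so $vw\notin D$ by (3). Thus no $D$ contains both $tv$ and $tw$, which means that $y_{tw}\le y_{tv}$ on $F$. By (4), equality holds. As $v$ and $w$ were arbitrary, $t$ is uniform.

*Every neighbour in $H$ of a uniform node is uniform.* Let $u$ be uniform and let $uv$ be an edge of $H$. Interchanging $A$ and $B$ only replaces each $y_e$ by $1-y_e$, so we may assume that $uv\in B\setminus A$. Suppose that $y_{uv}=1$ at $\chi^D$. By uniformity and (3), the node $u$ has the same block in $D$ as in $B$. This block contains $v$, so $v$ too has the same block in $D$ as in $B$. Hence $y_{uv}\le y_f$ on $F$ for every edge $f$ of $H$ at $v$. By (4), equality holds, and $v$ is uniform.

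Since $H$ is connected, all its nodes are uniform, and therefore all the functions $y_e$ coincide on $F$. Together with (3), this gives $D=A$ or $D=B$. ∎

Checking (3.2) takes a graph search, two inclusion tests and a count of blocks. This gives the following result of [**8**].

**Corollary 3.3.** *Whether two given vertices of $\mathcal P_n$ are adjacent can be decided in time $\mathcal O(n^2)$.*

## 4. The Diameter of $\mathcal P_n$

We now identify clique partitionings with vertices. Let $d(A,B)$ be the least number of edges of $\mathcal P_n$ on a path from $A$ to $B$. The *diameter* $\operatorname{diam}(\mathcal P_n)$ is the largest such distance.

**Lemma 4.1.** *Let $A$ and $D$ be clique partitionings of $K_n$. If $D$ has exactly two blocks and some edge of $A$ joins them, then $A$ and $D$ are adjacent.*

**Proof:** Let $uv$ be such an edge, so that $uv\in A\setminus D$. For any third node $w$, the set $D$ contains exactly one of $uw$ and $vw$, while $A$ contains both or neither. So $w$ is joined to $u$ or $v$ in $[A\triangle D]$, and this graph is connected. The rest of (3.2) holds because $A\not\subset D$ and $D$ has only two blocks. ∎

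**Theorem 4.2** (Régnier, Wakabayashi). *The diameter of $\mathcal P_n$ is $1$ for $n=2$, is $2$ for $n=3$, and is $3$ for $n\ge4$.*

**Proof:** Let $A$ and $B$ be nonempty, and choose $e\in A$ and $f\in B$. A graph with at most two edges is bipartite, so $V_n$ can be split into two blocks that are joined by both $e$ and $f$. Lemma 4.1 gives $d(A,B)\le2$.

By Theorem 3.1, the neighbours of $\emptyset$ are the clique partitionings with $n-1$ blocks, that is, with a single edge. Hence all distances are at most $3$.

Likewise, the neighbours of $E_n$ are the clique partitionings with two blocks. So $d(\emptyset,E_n)\ge2$ for $n\ge3$, and $d(\emptyset,E_n)=3$ for $n\ge4$. For $n=3$, each of the three remaining vertices is adjacent to both $\emptyset$ and $E_3$, so the diameter is $2$. Finally, $\mathcal P_2$ is a segment. ∎

The two refinements given in [**8**] also follow. Call a block *nondegenerate* if it has at least two nodes.

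**Corollary 4.3.** *For $n\ge4$, two clique partitionings are at distance $3$ if and only if one is empty and the other equals $E_n$ or has at least three nondegenerate blocks.*

**Proof:** It remains to consider $d(\emptyset,B)$ for $B\ne\emptyset,E_n$. If $B$ has at most two nondegenerate blocks, choose $u$ and $v$ in different blocks so that every nondegenerate block contains one of them. Then $\{uv\}$ is adjacent to both $\emptyset$ and $B$.

If $B$ has at least three, then for every edge $uv$ some nondegenerate block avoids $u$ and $v$. This block spans a component of $[B\triangle\{uv\}]$, and there are further edges outside it. So $B$ is neither equal nor adjacent to a neighbour of $\emptyset$. ∎

**Corollary 4.4.** *For $n\ge4$, the convex hull $\mathcal P'_n$ of the nonzero vertices of $\mathcal P_n$ has diameter $2$.*

**Proof:** An edge of $\mathcal P_n$ with both ends in $\mathcal P'_n$ is an edge of $\mathcal P'_n$. The common neighbour found in the proof of Theorem 4.2 is nonempty, so the diameter is at most $2$. For $A=\{uv\}$ and $B=E_n$, identity (1) involves only nonempty clique partitionings, so $A$ and $B$ are not adjacent on $\mathcal P'_n$. ∎

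## 5. Concluding Remarks

Several ingredients come from Wakabayashi [**8**, 1989]: the component exchange and the pairwise merges in part (a), the inclusions (3), the treatment of nested pairs in part (b), and the mutual exclusion of $tv$ and $tw$. Her diameter proof uses the case of Lemma 4.1 in which one block of $D$ is a singleton. What is new relative to that paper is the propagation of uniformity by rule (4), which replaces the claims on binding cliques, and the use of arbitrary two-block partitions, which removes the case analysis for the diameter.

The idea of tying together the coordinates along a connected symmetric difference is classical. It underlies the criteria of Chvátal [**1**, 1975] for stable sets and of Padberg [**6**, 1989] for the Boolean quadric polytope; see also the colouring criteria of Hausmann and Korte [**4**, 1978]. Linusson and Restadh [**5**, 2023] pass to faces of faces for this purpose on the chordal graph polytope. Del Pia and Xu [**2**, 2026] use tight inequalities on a smallest face for relaxations of multilinear polytopes.

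In our setting it matters that the inequalities in (2) need only be valid on $F$. Take $n=4$, $A=\{34\}$ and $B=\{12,13,23\}$. Every bound and every triangle inequality $x_{uv}+x_{uw}-x_{vw}\le1$ that is tight at both $A$ and $B$ is also tight at $\{12,34\}$. These inequalities alone therefore do not show that $A$ and $B$ are adjacent. The propagation step supplies the inequality $x_{13}\le x_{12}$, which is valid on $F$ although not on $\mathcal P_4$. Rule (4) turns it into an equation that excludes $\{12,34\}$.
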